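# Smoothed Conditional Common Entropy and the Limits of Weak Confounding for Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the entropy of the unobserved confounder can falsify an instrumental variable (IV) and tighten bounds on causal effects. We determine how large the entropy bound can be and still constrain the data when an error ε in total variation is tolerated. Every IV model with finite alphabets and $m$ outcome values is within ε of one whose confounder has $\lceil 400m/\varepsilon^2\rceil$ states, however many values the instrument and the treatment take. The approximation covers the observed distribution and all interventions on the treatment at once. For small ε, an explicit example shows that this number is optimal up to a constant factor. When ε is below a constant multiple of $1/\log m$, the worst-case confounder entropy is $\log m+2\log(1/\varepsilon)$ up to an additive constant. We also determine how far graph-specific conditional common entropy can exceed the plain version at tolerance ε. Over IV-compatible distributions with plain value at most $h\ge2$, and for small ε, the worst case is $2^{\Theta(h/\varepsilon)}$ bits.

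## 1. Introduction

Instrumental variables are often used when the outcome is simple but the instrument and the treatment are not. A patient recovers or does not, while the treatment may be one of many drug regimens and the instrument may be a genotype or the identity of a physician. In such studies the IV assumptions restrict the data only through inequalities (Pearl, 1995), and usually confine the causal effect only to an interval (Balke & Pearl, 1997).

Jiang & Kocaoglu (2024), cited below as JK, address both difficulties by assuming that the confounder has entropy at most θ. They define the graph-specific conditional common entropy $\mathrm{CCE}_{\mathcal{IV}}$, the least entropy of a confounder that explains the data with a valid instrument. They reject the instrument when it exceeds θ.

How far can this approach be taken? If the data must be fitted exactly, no budget θ is ever enough: $\mathrm{CCE}_{\mathcal{IV}}$ is unbounded even for a binary outcome. Data are never known exactly, however, so it matters how far a rejected distribution lies from the accepted ones. The known bounds on the size of a confounder grow with the treatment alphabet (Section 5). They leave open that a rich treatment and instrument could violate any fixed budget by a wide margin while satisfying every instrumental inequality.

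We show that this cannot happen, and we find the order of the largest margin. Our contributions, all for finite observed alphabets, are the following.

- We compress any IV model with $m$ outcomes to $O(m/\varepsilon^2)$ confounder states. The observed distribution and every interventional distribution change by at most ε (Theorem 3.2). This limits every test, and every error-tolerant causal bound, based on the entropy of the confounder (Section 4).
- For small ε, we construct distributions that need $\Omega(m/\varepsilon^2)$ states. For $\varepsilon\le2^{-17}/\log m$ they need $\log m+2\log(1/\varepsilon)-O(1)$ bits (Theorem 3.3).
- JK show that $\mathrm{CCE}_{\mathcal{IV}}$ is at least the plain conditional common entropy. For IV-compatible distributions at tolerance ε, we prove an exponential reverse inequality, and show that it is tight up to the constant in the exponent for small ε (Theorem 3.5).

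## 2. Backgrounds

**Notations** The instrument $Z$, treatment $X$ and outcome $Y$ take finitely many values, and $m=|Y|\ge2$. We write $[n]=\{1,\dots,n\}$, $v^+=\max(v,0)$, and TV for total variation distance. Entropies and $\log$ are in bits.

**IV Models** An *IV model* $M$ has a discrete confounder $U$ and factorizes as
$$M(z,u,x,y)=M(z)\,M(u)\,M(x|z,u)\,M(y|x,u).$$
Its observed distribution $P_M$ is the marginal on $(Z,X,Y)$. Its interventional distributions are
$$M_x(y)=\sum_u M(u)M(y|x,u).$$
A distribution $P$ is *compatible* if $P=P_M$ for some $M$.

We only compare distributions that have the same marginal on $Z$. Hence $\mathrm{TV}(P,P')$ is the average over $z$ of the distance between $P(\cdot|z)$ and $P'(\cdot|z)$. Letting an approximating model change the marginal of $Z$ would affect the tolerance by at most a factor of two.

**Conditional Common Entropy** The conditional common entropy $\mathrm{CCE}(P)$ is the infimum of $H(W)$ over extensions of $P$ in which $Z$ and $Y$ are independent given $(X,W)$. The graph-specific version also requires $W$ to be independent of $Z$:
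$$\mathrm{CCE}_{\mathcal{IV}}(P)=\inf\{H(U):P_M=P\}.$$
Lemma 3.2 and Theorem 3.6 of JK state that every IV model for $P$ satisfies
$$I(Z;Y|X)\le \mathrm{CCE}(P)\le \mathrm{CCE}_{\mathcal{IV}}(P)\le H(U).\tag{1}$$

## 3. Smoothed Conditional Common Entropy

### 3.1. Definition and Properties

**Definition 3.1.** The *smoothed* graph-specific conditional common entropy is
$$\mathrm{CCE}^{\varepsilon}_{\mathcal{IV}}(P)=\inf\{H(U): M\text{ an IV model},\ \mathrm{TV}(P_M,P)\le\varepsilon\}.$$

For compatible $P$, it has a bound that involves neither $|Z|$ nor $|X|$.

**Theorem 3.2** (Upper bound)**.** *Let $M$ be an IV model with $m$ outcomes, let $0<\varepsilon\le1$, and let $K\ge400m/\varepsilon^2$ be an integer. There is an IV model $M'$, with a confounder uniform on $K$ states, such that*

1. *$(Z,X)$ has the same distribution in $M$ and $M'$;*
2. *$\mathrm{TV}(P_M,P_{M'})\le\varepsilon$;*
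3. *$\mathrm{TV}(M_x,M'_x)\le\varepsilon$ for every treatment $x$.*

The dependence on $m$ and ε is optimal even if only the second property is required.

**Theorem 3.3** (Lower bound)**.** *For every $m\ge2$ and $0<\varepsilon\le2^{-17}$ there is a compatible $P$ with $m$ outcomes such that every IV model $M$ with $\mathrm{TV}(P_M,P)\le\varepsilon$ has at least $2^{-34}m/\varepsilon^2$ confounder states, and*
$$H(U)\ge(1-2^{15}\varepsilon)\log m+2\log(1/\varepsilon)-31.$$

In the example, the treatments are strings and the confounder selects which coordinate becomes the outcome. The instrument values act as local consistency checks. They force each state of any approximating model to behave like a single coordinate as well. A random string then acts as a random hash of that coordinate, and a hash is close to uniform only when its input has enough entropy.

**Corollary 3.4.** *For $0<\varepsilon\le2^{-17}/\log m$, the supremum over compatible $P$ with $m$ outcomes satisfies*
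$$-32\ \le\ \sup_P\mathrm{CCE}^{\varepsilon}_{\mathcal{IV}}(P)-\log m-2\log(1/\varepsilon)\ \le\ 9 .$$

This follows from the two theorems and $\lceil400m/\varepsilon^2\rceil\le2^9m/\varepsilon^2$. Letting $\varepsilon\to0$ shows that the unsmoothed $\mathrm{CCE}_{\mathcal{IV}}$ is unbounded already for $m=2$.

A restriction $\varepsilon=O(1/\log m)$ is necessary in the corollary. Apply Theorem 3.2 with tolerance $\varepsilon/2$ and add one arbitrary state of probability $\varepsilon/2$. The result is within ε of $P$, and the coefficient of $\log m$ in its entropy is $1-\varepsilon/2$.

### 3.2. Comparison with Conditional Common Entropy

The middle inequality in (1) measures what is gained by requiring the confounder to be independent of the instrument. Without smoothing it has no converse, since $\mathrm{CCE}\le H(Y)\le1$ for binary outcomes. With smoothing, the worst-case gain is exponential.

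**Theorem 3.5.** *Let $h\ge2$.*

1. *If $P$ is compatible, $\mathrm{CCE}(P)\le h$ and $0<\varepsilon\le1$, then $\mathrm{CCE}^{\varepsilon}_{\mathcal{IV}}(P)\le2^{11h/\varepsilon}$.*
2. *If $0<\varepsilon\le2^{-17}$, there is a compatible $P$ with a binary treatment such that $\mathrm{CCE}(P)\le h$ and $\mathrm{CCE}^{\varepsilon}_{\mathcal{IV}}(P)\ge2^{h/(500\varepsilon)}$.*

The first bound depends on none of the three alphabets. The proof of the second also gives an example at a moderate tolerance. For each even ℓ, there is a compatible distribution with ℓ instrument values and a binary treatment for which $\mathrm{CCE}\le\log\ell$ and $\mathrm{CCE}^{1/200}_{\mathcal{IV}}\ge\ell/3-2$.

### 3.3. Approximating an IV Model

The natural way to shrink a confounder is to keep $K$ sampled states. This fails for large treatment alphabets. If $X=U$ is uniform, the sampled states produce at most $K$ treatments.

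Algorithm 1 makes two changes. It overwrites a small fraction of each sampled state's potential outcomes with noise. It then discards the original treatment mechanism and builds a new one from a maximum flow. The noise lets each state produce additional *cells* $(x,y)$, and the flow uses them to cancel the sampling error.

> **Algorithm 1** Confounder Compression
>
> **Input:** IV model $M$; number of states $K$; noise level $0<\eta\le1/(2m)$.
>
> 1. **Sample.** Independently for each $k\in[K]$, draw $u_k\sim M(u)$. Given $u_k$, draw $F_k(x)\sim M(\cdot|x,u_k)$ for every $x$ and $X_k(z)\sim M(\cdot|z,u_k)$ for every $z$, all independently. Put $t_k^z=(X_k(z),F_k(X_k(z)))$.
> 2. **Overwrite.** Independently for each $(k,x)$, with probability $m\eta$ replace $F_k(x)$ by a uniform outcome. Call the resulting function $\tilde F_k$. Let $E_k$ be the set of cells $(x,\tilde F_k(x))$ at the overwritten entries.
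> 3. **Define outcomes.** For each cell $t=(x,y)$, let
> $$c_t=\#\{k:\tilde F_k(x)=y\},\qquad b_t=K(M_x(y)+2\eta),\qquad \rho_t=\frac{(c_t-b_t)^+}{\max(c_t,b_t)}.$$
> In state $k$ under treatment $x$, output $y=\tilde F_k(x)$ with probability $1-\rho_{(x,y)}$. Otherwise redraw, choosing $y'$ with probability proportional to $(KM_x(y')-c_{(x,y')})^+$.
> 4. **Define treatments.** For each $z$, give each state supply 1 and each cell $t$ demand $KP_M(t|z)$. Join state $k$ to $t_k^z$ and to the cells of $E_k$, and find a maximum flow. Complete it to a nonnegative matrix $w^z(k,t)$ that meets all supplies and demands, using non-edges if needed. Put $M'(x|z,k)=\sum_y w^z(k,(x,y))$.
>
> **Return:** the model $M'$ with these mechanisms, $M'(z)=M(z)$, and $U$ uniform on $[K]$.

The main step of the analysis bounds the demand left unmet in Step 4, uniformly over the number of cells and their probabilities.

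**Lemma 3.6** (Matching with sparse noise)**.** *Let $p$ be a distribution on a finite set $T$, and let $0<\eta\le1/4$. Let $(t_k,E_k)$, $k\in[K]$, be i.i.d., where $t_k\sim p$ and $E_k\subseteq T$ is independent of $t_k$. Suppose that $\Pr(E_k\cap A=\emptyset)\le e^{-\eta|A|}$ for all $A\subseteq T$. Define*
$$\mathrm{miss}(A)=\#\{k:t_k\notin A,\ E_k\cap A=\emptyset\},\qquad D=\max_{A\subseteq T}\big[\mathrm{miss}(A)-K(1-p(A))\big].$$
*Then $\mathbb E D\le70/\eta+2\sqrt K$.*

The noise costs about $m\eta$ in total variation, and the unmet demand costs about $1/(\eta K)$. Balancing the two gives the rate $\sqrt{m/K}$.

## 4. Application of Smoothed Conditional Common Entropy in IV Graph

### 4.1. Bounding Causal Effect under Weak Confounding

Theorem 4.2 of JK bounds causal effects by relaxing $H(U)\le\theta$ to mutual information constraints. One may hope to do better by using the entropy assumption in full. The next result limits all such improvements that tolerate error in the observed distribution.

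**Corollary 4.1.** *Let $P$ be compatible, and let $[L^*,R^*]$ be the sharp bounds on $P(y|do(x))$ over all IV models for $P$, with no entropy assumption. Let $0<\varepsilon\le1$. Suppose $[L,R]$ contains $M_x(y)$ for every IV model with $H(U)\le\theta$ and $\mathrm{TV}(P_M,P)\le\varepsilon$. If $\theta\ge\log m+2\log(1/\varepsilon)+9$, then*
$$L\le L^*+\varepsilon\qquad\text{and}\qquad R\ge R^*-\varepsilon .$$

To see this, apply Theorem 3.2 to each model for $P$. One compressed model serves all treatments, so the same conclusion holds for differences $P(y|do(x))-P(y|do(x'))$, with $2\varepsilon$ in the two displayed inequalities.

### 4.2. Instrumental Variable Verification

Fix the alphabets and the marginal of $Z$. Let $\mathcal P$ be the set of compatible distributions, and let $\mathcal P_\theta$ consist of those that have a model with $H(U)\le\theta$. The instrumental inequalities test membership in $\mathcal P$. Corollary 4.4 of JK tests membership in $\mathcal P_\theta$.

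**Corollary 4.2.** *For every distribution $P$ with $m$ outcomes, compatible or not, and every $\theta\ge0$,*
$$\mathrm{TV}(P,\mathcal P_\theta)\le\mathrm{TV}(P,\mathcal P)+30\sqrt{m2^{-\theta}} .$$
*Conversely, if $\theta\ge\log m+2\log\log m$, there are instrument and treatment alphabets and a compatible $P$ with $\mathrm{TV}(P,\mathcal P_\theta)\ge2^{-17}\sqrt{m2^{-\theta}}$.*

For the first claim, use Theorem 3.2 with $K=\lfloor2^\theta\rfloor$ and $\varepsilon=20\sqrt{m/K}$; the claim is trivial if this exceeds 1. For the second, use Theorem 3.3 with $\varepsilon=2^{-17}\sqrt{m2^{-\theta}}$, which forces $H(U)\ge\theta+2$.

Thus the entropy assumption adds a margin of order at most $\sqrt{m2^{-\theta}}$ to the instrumental inequalities. The bound holds for any number of discrete instruments, since $Z$ may be a vector.

## 5. Related Work

**Size of Latent Variables** Response functions (Balke & Pearl, 1997) give an exact IV model with $m^{|X|}$ states. Carathéodory's theorem gives one with $O(|Z||X|m)$ states, and Rosset et al. (2018) extend that argument to general networks. The sampling argument of Newman (1991), applied to IV models, gives tolerance ε with $O(|X|m/\varepsilon^2)$ states. These are the closest upper bounds that we know. Step 1 of Algorithm 1 is that sampling argument, and the other steps remove the factor $|X|$.

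**Instrumental Variable Verification** Song et al. (2024) characterize the categorical IV model with an unrestricted confounder. Gunsilius (2021) shows that this model has no testable implications when the treatment is non-atomic given the instrument. Our upper bound also exploits the freedom offered by many treatment values, but it keeps the confounder small and allows atoms of any size.

**Information Theoretic Causal Inference** Common entropy is due to Kumar et al. (2014), and Kocaoglu et al. (2020) applied it to causal discovery. Finkelstein et al. (2021) bound latent entropy below by conditional mutual information. That bound and CCE never exceed $\log m$, so neither detects the term $2\log(1/\varepsilon)$. An IV model can also be read as a one-shot coordination scheme in which $U$ is common randomness. Cuff (2013) and Cervia et al. (2020) find asymptotic rates for i.i.d. versions of such problems, whereas our bounds concern a single arbitrary distribution.

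**Sources of the Techniques** Theorem 3.3 uses the long code of Bellare et al. (1998). Its dictatorship test combines the linearity test of Blum et al. (1993) with the not-all-equal test of Kalai (2002), as in O'Donnell (2014, Section 7.1). The loss of $2\log(1/\varepsilon)$ bits is familiar from randomness extraction (Radhakrishnan & Ta-Shma, 2000). Lemmas C.1 and C.2 are versions of these known facts; our part is to enforce them through an instrument. The principle that a few random edges can absorb fluctuating demand comes from process flexibility (Jordan & Graves, 1995; Chen et al., 2015), although we do not know Lemma 3.6 from that literature. Theorem 3.5 uses the standard quantization of likelihood ratios and a random access code argument (Ambainis et al., 2002).

## 6. Discussion

With a tolerance for error, the worst-case reach of the weak confounding assumption is set by the outcome alphabet and the tolerance. Enlarging the instrument or the treatment cannot push it beyond $\log m+2\log(1/\varepsilon)+9$ bits.

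The results have several limits. The observational error is averaged over the instrument, so rare instrument values may be fitted poorly. The constants are not optimized, and the example in Theorem 3.3 uses very large instrument and treatment alphabets. For small alphabets the exact bounds of Section 5 can be better. Finally, sharpness is proved for testing. We do not claim that the threshold in Corollary 4.1 is sharp for partial identification.

## A. Proof of Lemma 3.6

Removing elements of zero probability from $A$ cannot decrease the quantity maximized. We may therefore take $T=[n]$ with $p_1\ge\dots\ge p_n>0$. Put $p_t=0$ for $t>n$, and write $\beta(A)=1-p(A)$.

**Poissonization.** Replace the number of draws by an independent $N\sim\mathrm{Poisson}(K)$, keeping the coefficient $K$ in the definition of $D$. This changes $D$ by at most $|N-K|$, whose mean is at most $\sqrt K$. The number of draws with any given property is now Poisson. The counts $N_t=\#\{k:t_k=t\}$ are independent, and we write $N(A)=\sum_{t\in A}N_t$.

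For $\xi\sim\mathrm{Poisson}(\mu)$, $\lambda,\delta>0$ and $v\ge0$, the moment generating function gives
$$\Pr(\xi-\nu>v)\le e^{-\lambda v}\quad\text{if }\nu\ge\mu(e^\lambda-1)/\lambda,\tag{2}$$
$$\Pr((1-\delta)\mu-\xi>v)\le e^{-2\delta v},\tag{3}$$
$$\mathbb E\,e^{\kappa\mu-\xi}=1,\quad\text{where }\kappa=1-1/e.\tag{4}$$
For (3), use $e^{-\lambda}\le1-\lambda+\lambda^2/2$ at $\lambda=2\delta$.

**Cores.** For $A\subseteq T$, let $L\ge0$ be the largest integer with $|A\cap[L]|\ge L/8$. Call $S=A\cap[L]$ the *core* of $A$, and put $a=|S|$. Maximality gives $L=8a$, and $|A\cap(L,L']|<(L'-L)/8$ for all $L'>L$. Summation by parts yields
$$p(A\setminus S)=\sum_{L'>L}(p_{L'}-p_{L'+1})\,|A\cap(L,L']|\le\frac18\sum_{t>L}p_t\le\frac18\beta(S).$$
Therefore
$$\beta(A)\ge\tfrac78\beta(S).\tag{5}$$

There are at most $\binom{8a}{a}\le e^{4a}$ cores of size $a$. Suppose variables $\xi_S$, indexed by some of the nonempty cores, satisfy $\Pr(\xi_S>v)\le e^{|S|-\gamma|S|v}$ for some $\gamma>0$ and all $v\ge0$. Then
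$$\Pr\Big(\max_S\xi_S>\frac{6+v}{\gamma}\Big)\le\sum_{a\ge1}e^{-a(1+v)}\le e^{-v},\qquad\text{so}\qquad\mathbb E\max_S\xi_S^+\le\frac7\gamma.\tag{6}$$

**Weights.** If $n\le4/\eta$, put $\pi_t=1$ for all $t\in T$. Otherwise put $\pi_t=\min(1,p_t/\tau)$, where $\tau>0$ is chosen so that $\pi(T)=4/\eta$. In both cases π is nonincreasing and $\pi(T)\le4/\eta$. We split the sets $A$ according to $\pi(A)=\sum_{t\in A}\pi_t$.

**Case 1: $\pi(A)>1/\eta$.** Let $L(v)=\#\{t:\pi_t>v\}$. Then
$$\int_0^1\Big(|A\cap[L(v)]|-\frac{L(v)}8\Big)dv=\pi(A)-\frac{\pi(T)}8>\frac1{2\eta}.$$
The integrand exceeds $1/(2\eta)$ somewhere, so the core $S$ of $A$ has size $a>1/(2\eta)$. By (5),
$$\mathrm{miss}(A)-K\beta(A)\le\mathrm{miss}(S)-\tfrac78K\beta(S).$$

For fixed $S$, the count $\mathrm{miss}(S)$ is Poisson with mean at most $K\beta(S)e^{-\lambda}$, where $\lambda=\eta a>1/2$. Since $(1-e^{-\lambda})/\lambda<7/8$, inequality (2) shows that the right side exceeds $v$ with probability at most $e^{-\eta av}$. By (6), these sets contribute at most $7/\eta$ to $\mathbb ED$.

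**Case 2: $\pi(A)\le1/\eta$.** We first bound from below the help provided by the noise. Let $T_1=\{t:\pi_t=1\}$. For $B\subseteq T$, put
$$J(B)=\#\{k:t_k\notin B\cap T_1,\ E_k\cap B\ne\emptyset\}.$$
This count is Poisson with mean at least $K\beta(B\cap T_1)(1-e^{-\eta|B|})$.

Independently of the draws, form a set $R$ by including each $t$ independently with probability $\pi_t$. Define
$$G=\max_{B\subseteq R}\big[\kappa K\beta(B\cap T_1)(1-e^{-\eta|B|})-J(B)\big]\ \ge0 .$$
By (4), $\mathbb E[e^G|R]\le2^{|R|}$. Jensen's inequality gives $\mathbb EG\le\pi(T)\ln2\le3/\eta$.

Put $A'=A\cap T_1$ and take $B=A\cap R$. Since $T_1\subseteq R$, we have $B\cap T_1=A'$, and so
$$\mathrm{miss}(A)\le N(T\setminus A')-J(B)\le N(T\setminus A')-\kappa K\beta(A')(1-e^{-\eta|A\cap R|})+G .$$
This holds for all $A$ and $R$. We may therefore average over $R$ with the draws fixed; let $\bar G$ be the average of $G$. Using $1-e^{-\eta}\ge7\eta/8$ and $\eta\pi(A)\le1$,
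$$\kappa\big(1-\mathbb E_Re^{-\eta|A\cap R|}\big)\ge\kappa\big(1-e^{-7\eta\pi(A)/8}\big)\ge\kappa(1-e^{-7/8})\,\eta\pi(A)\ge\tfrac13\eta\pi(A).$$

If $A\ne A'$, then $\pi(T)=4/\eta$ and $\pi(A)=|A'|+p(A\setminus A')/\tau$. Also $\beta(A')\ge\tau\,\pi(T\setminus A')\ge3\tau/\eta$. It follows that
$$\tfrac13\eta\,\pi(A)\beta(A')\ge\tfrac13\eta|A'|\beta(A')+p(A\setminus A'),$$
which is also true when $A=A'$. Since $\beta(A)=\beta(A')-p(A\setminus A')$, we obtain
$$\mathrm{miss}(A)-K\beta(A)\le N(T\setminus A')-K\beta(A')-\tfrac13\eta K|A'|\beta(A')+\bar G.\tag{7}$$

It remains to bound the sampling error in (7). Let $S$ be the core of $A'$, let $a=|S|\le1/\eta$, and put $\gamma=\eta/4$. By (5), $\frac13\eta\beta(A')\ge\gamma\beta(S)$. Moreover,
$$N(T\setminus A')-K\beta(A')=N(T\setminus S)-K\beta(S)+\sum_{t\in A'\setminus S}(Kp_t-N_t).$$
Thus the right side of (7) is at most $\xi_S+\zeta_S+\bar G$, where
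$$\xi_S=N(T\setminus S)-(1+\gamma a)K\beta(S),\qquad \zeta_S=\sum_{8a<t\le n}\big(Kp_t-N_t-\gamma K\beta(S)\big)^+ .$$

For the empty core, $\mathbb E\xi_\emptyset^+\le\sqrt K$. For $a\ge1$, apply (2) with $\lambda=\gamma a\le1/4$, noting that $(e^\lambda-1)/\lambda\le1+\lambda$. This gives $\Pr(\xi_S>v)\le e^{-\gamma av}$.

For $\zeta_S$, put $\delta_t=\gamma\beta(S)/p_t$ for $8a<t\le n$. The set $T\setminus S$ contains all these $t$, so $\sum_t1/\delta_t\le1/\gamma$. It also contains $7a$ elements of $[8a]$, each of mass at least $p_t$, so $\delta_t\ge\gamma a$. The summands of $\zeta_S$ are independent. By (3), they are stochastically dominated by exponential variables of rates $2\delta_t$. Hence $\mathbb E\zeta_\emptyset\le1/(2\gamma)$, and for $a\ge1$,
$$\mathbb Ee^{\gamma a\zeta_S}\le\prod_t\Big(1-\frac{\gamma a}{2\delta_t}\Big)^{-1}\le\exp\Big(\sum_t\frac{\gamma a}{\delta_t}\Big)\le e^a .$$

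So (6) applies to both families. Case 2 contributes at most
$$\frac3\eta+\sqrt K+\frac7\gamma+\frac1{2\gamma}+\frac7\gamma=\frac{61}\eta+\sqrt K .$$
Adding Case 1 and the cost of Poissonization proves the lemma. ∎

## B. Proof of Theorem 3.2

Run Algorithm 1 with $\eta=8/\sqrt{mK}$. Then $m\eta=8\sqrt{m/K}\le0.4\varepsilon$, so $\eta\le1/(2m)\le1/4$.

**Interventional distributions.** Fix $x$. Summed over the states, the mass redrawn in Step 3 is
$$\sum_y(c_{(x,y)}-b_{(x,y)})^+\le\sum_y(c_{(x,y)}-KM_x(y))^+=\sum_y(KM_x(y)-c_{(x,y)})^+ .$$
The redraw is therefore well defined whenever it is used. It raises no outcome that receives mass above $KM_x(y)$. Every other outcome ends with mass at most $b_{(x,y)}$. Thus $M'_x(y)\le M_x(y)+2\eta$ for all $y$, and $\mathrm{TV}(M_x,M'_x)\le2m\eta\le\varepsilon$. Property 3 holds on every run.

**Observed distribution.** Fix $z$ and put $p=P_M(\cdot|z)$. Draw a uniform state $k$, then $(X,Y^*)\sim w^z(k,\cdot)$, then $Y\sim M'(\cdot|X,k)$. The pair $(X,Y^*)$ has law $p$, and $(X,Y)$ has law $P_{M'}(\cdot|z)$. This proves property 1 on every run. It also bounds the distance between the two laws by $\Pr(Y\ne Y^*)$.

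The cells $t_k^z$ have law $p$ and are independent of the sets $E_k$. For any set $A$ of cells,
$$\Pr(E_k\cap A=\emptyset)=\prod_x\big(1-\eta\,\#\{y:(x,y)\in A\}\big)\le e^{-\eta|A|},$$
so Lemma 3.6 applies. By the max-flow min-cut theorem, the flow in Step 4 has value
$$\min_A\big[K(1-p(A))+K-\mathrm{miss}(A)\big]=K-D .$$

There are three ways to have $Y\ne Y^*$. We bound their probabilities, averaged over the run.

- The draw uses mass added when the flow was completed. This has probability $\mathbb ED/K$.
- The entry $F_k(X_k(z))$ was overwritten. This has probability $m\eta$.
- Neither of these happens, so that $\tilde F_k(X)=Y^*$, but Step 3 redraws the outcome. This has probability at most $\sum_tp_t\,\mathbb E\rho_t$.

The count $c_t$ is binomial with parameters $K$ and $q_t=(1-m\eta)M_x(y)+\eta$, and $b_t\ge K(q_t+\eta)$. The inequality $(v-w)^+\le v^2/(4w)$, valid for $w>0$, gives
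$$\mathbb E\rho_t\le\frac{\mathbb E(c_t-Kq_t-K\eta)^+}{Kq_t}\le\frac{\mathrm{Var}(c_t)}{4K\eta\cdot Kq_t}\le\frac1{4\eta K}.$$
Averaging over $z$,
$$\mathbb E\,\mathrm{TV}(P_M,P_{M'})\le\frac{70.25}{\eta K}+\frac2{\sqrt K}+m\eta\le20\sqrt{m/K}\le\varepsilon .$$
Some run therefore has property 2 as well. ∎

## C. Proof of Theorem 3.3

We begin with the two standard facts credited in Section 5. A *linear triple* consists of independent uniform $b,b'\in\{\pm1\}^n$ and their coordinatewise product $b''$. In a *not-all-equal triple*, the columns $(b_i,b'_i,b''_i)$ are independent and uniform on the six nonconstant sign patterns. In both cases each of the three strings is uniform.

**Lemma C.1.** *Let $g:\{\pm1\}^n\to\{\pm1\}$. Let $r_1$ be the probability that $g(b)g(b')g(b'')=-1$ on a linear triple. Let $r_2$ be the probability that $g(b)=g(b')=g(b'')$ on a not-all-equal triple. Then some $i\in[n]$ satisfies $\Pr_b(g(b)\ne b_i)\le\frac92(3r_1+r_2)$.*

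*Proof.* Fourier expansion and Parseval's identity give $1-2r_1=\sum_S\hat g(S)^3\le\max_S\hat g(S)$. So $g$ differs from some parity $\chi_S(b)=\prod_{i\in S}b_i$ on at most an $r_1$ fraction of inputs. If $|S|=1$, we are done. Otherwise, $\chi_S$ is constant on a not-all-equal triple with probability $\frac14+\frac34(-\frac13)^{|S|}\ge\frac29$. Then $3r_1+r_2\ge\frac29$, and the claim is trivial. ∎

**Lemma C.2.** *Let $I\sim\lambda$ on $[n]$, and let $r\ge2$. For $x\in[r]^n$, let $\lambda^x$ be the law of $x_I$. If $x$ is uniform and $\delta=\mathbb E_x\mathrm{TV}(\lambda^x,\mathrm{Unif}[r])$, then*
$$\mathbb E\min(1,\sqrt{r\lambda_I})\le12\delta .$$

*Proof.* Discard the indices with $\lambda_i=0$. Let $B_i,B'_i$ be independent Bernoulli$(1/r)$ variables. Then $B_i-B'_i$ has the law of an independent uniform sign times $D_i\sim\mathrm{Bernoulli}(q)$, where $q=\frac2r(1-\frac1r)\in[\frac1r,\frac2r]$. Khintchine's inequality states that $\mathbb E|\sum_i\pm a_i|\ge(\sum_ia_i^2/3)^{1/2}$. Together with symmetrization, it gives
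$$\delta=\frac r2\,\mathbb E\Big|\sum_i\lambda_i(B_i-\tfrac1r)\Big|\ge\frac r4\,\mathbb E\Big|\sum_i\lambda_i(B_i-B_i')\Big|\ge\frac r{4\sqrt3}\,\mathbb E\Big(\sum_i\lambda_i^2D_i\Big)^{1/2}.$$
By Cauchy–Schwarz, with $0/0=0$,
$$\Big(\sum_i\lambda_i^2D_i\Big)^{1/2}\ge\sum_i\frac{\lambda_i^{3/2}D_i}{(\sum_j\lambda_jD_j)^{1/2}} .$$
Condition on $D_i=1$ and apply Jensen's inequality. The $i$th term has mean at least
$$\frac{q\lambda_i^{3/2}}{\sqrt{\lambda_i+q}}\ge\frac{\lambda_i}r\sqrt{\frac{r\lambda_i}{r\lambda_i+2}}\ge\frac{\lambda_i}{r\sqrt3}\min(1,\sqrt{r\lambda_i}).$$
Summing over $i$ proves the claim. ∎

**Construction.** Let $r=2\lfloor m/2\rfloor$ and $n\ge r/\varepsilon^2$. The outcome alphabet is $[m]$, and two of its elements are also named $+1$ and $-1$. The treatment alphabet is the disjoint union of $\{\pm1\}^n$ and $[r]^n$. The confounder is a uniform index $i\in[n]$, and treatment $v$ has outcome $v_i$.

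A *clause* is a list of pairs $(v,S)$, each consisting of a treatment and a set of outcomes, such that for every $i$ some pair has $v_i\in S$. When the instrument specifies a clause, $X$ is the treatment in the first such pair. An observation $(X,Y)$ *passes* if $X=v$ and $Y\in S$ for some pair of the clause.

The instrument has four equally likely types. It records its type and the following random choices.

1. Draw a linear triple and a uniform $c\in\{\pm1\}^3$ with $c_1c_2c_3=-1$. The clause is $(b,\{-c_1\}),(b',\{-c_2\}),(b'',\{-c_3\})$.
2. Draw a not-all-equal triple and a uniform $c\in\{(1,1,1),(-1,-1,-1)\}$. The clause has the same form.
3. Independently draw a uniform $x\in[r]^n$ and a uniform map $\sigma:[r]\to\{\pm1\}$ that takes each value $r/2$ times. Put $b=(\sigma(x_j))_{j\in[n]}$. The clause is $(x,\sigma^{-1}(1)),(b,\{-1\})$.
4. Draw a uniform $x\in[r]^n$. The treatment is $X=x$.

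The lists in types 1 and 2 are clauses because no column of the triple equals $c$. The list in type 3 is a clause because $b_i=\sigma(x_i)$. This defines a compatible $P$, under which every clause is passed.

Let $M$ be any IV model with $\mathrm{TV}(P_M,P)\le\varepsilon$. Conditional on each type, the distance is at most $4\varepsilon$. In particular, $M$ fails each type of clause with probability at most $4\varepsilon$.

**Each state selects a coordinate.** For each state $u$ of $M$, let $g_u(b)=-1$ if $M(Y=-1|b,u)>1/2$, and let $g_u(b)=1$ otherwise. In either case,
$$M(Y=-g_u(b)\,|\,b,u)\le1/2.\tag{8}$$
Suppose $(g_u(b),g_u(b'),g_u(b''))=c$ in type 1 or 2. By (8), state $u$ fails with probability at least $1/2$, whichever treatment it takes. There are four choices of $c$ in type 1 and two in type 2. Since $U$ is independent of $Z$,
$$\mathbb E\,r_1(g_U)\le32\varepsilon,\qquad\mathbb E\,r_2(g_U)\le16\varepsilon .$$
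By Lemma C.1, there is a function $I=I(U)$ such that, for an independent uniform $b$,
$$\Pr(g_U(b)\ne b_I)\le504\varepsilon.\tag{9}$$

**The same coordinate determines the other outcomes.** In type 3, draw $Y_x\sim M(\cdot|x,U)$ independently of σ. Fix $u,x,\sigma$ with $g_u(b)=1$, and let α be the probability that $Y_x\notin\sigma^{-1}(1)$. Treatment $x$ fails with probability α. Treatment $b$ fails with probability at least $1/2$, by (8). Every other treatment always fails. The failure probability is thus at least $\alpha/2$, and averaging gives
$$\Pr\big(g_U(b)=1,\ Y_x\notin\sigma^{-1}(1)\big)\le8\varepsilon .$$
Here $b$ is uniform and independent of $U$, and $b_I=\sigma(x_I)$. By (9),
$$\Pr\big(\sigma(x_I)=1,\ Y_x\notin\sigma^{-1}(1)\big)\le512\varepsilon .$$
Given any $(U,x,Y_x)$ with $Y_x\ne x_I$, this event has probability at least $1/4$ over σ. Therefore $\Pr(Y_x\ne x_I)\le2048\varepsilon$. Writing λ for the law of $I$, we conclude that
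$$\mathbb E_x\mathrm{TV}(\lambda^x,M_x)\le2048\varepsilon .$$

**These outcomes are nearly uniform.** Let $e^x$ be the empirical distribution of the entries of $x$. For an instrument value $z$ of type 4, $P(x,y|z)=e^x(y)$, while $P_M(x,y|z)\le M_x(y)$. Hence
$$\mathrm{TV}(e^x,M_x)=\sum_y(e^x(y)-M_x(y))^+\le\mathrm{TV}(P(\cdot|z),P_M(\cdot|z)),$$
which averages to at most $4\varepsilon$. The variance bound for multinomial counts gives $\mathbb E_x\mathrm{TV}(e^x,\mathrm{Unif}[r])\le\frac12\sqrt{r/n}\le\varepsilon$.

Lemma C.2 now applies with $\delta\le2053\varepsilon$. The variable $V=\min(1,\sqrt{r\lambda_I})$ therefore satisfies $\mathbb EV\le2^{15}\varepsilon$.

**Entropy and cardinality.** Considering $V<1$ and $V=1$ separately shows that
$$\log(1/\lambda_I)\ge(1-V)\log r+2\log(1/V).$$
By Jensen's inequality and $r\ge m/2$,
$$H(U)\ge H(I)\ge(1-2^{15}\varepsilon)\log m+2\log(1/\varepsilon)-31 .$$

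By Markov's inequality, $V\le2^{16}\varepsilon<1$ with probability at least $1/2$. On that event $\lambda_I\le2^{32}\varepsilon^2/r$. So $I$, and hence $U$, takes at least $2^{-33}r/\varepsilon^2\ge2^{-34}m/\varepsilon^2$ values. ∎

## D. Proof of Theorem 3.5

**Upper bound.** We reduce the outcome alphabet and then apply Theorem 3.2.

Put $\delta=\varepsilon/3$. Choose $W$ with $H(W)\le2h$ such that $Z$ and $Y$ are independent given $(X,W)$. Call $w$ *heavy* if $\Pr(W=w)\ge2^{-2h/\delta}$. There are $r\le2^{6h/\varepsilon}$ heavy values. Markov's inequality, applied to $\log(1/\Pr(W=w))$, shows that they carry mass at least $1-\delta$.

Let $f_{x,w}$ be the law of $Y$ given $(x,w)$, chosen arbitrarily on null events. Put $\mu_x=\sum_{w\text{ heavy}}f_{x,w}$, a measure of total mass $r$. Give each $y$ with $\mu_x(y)>0$ the label
$$c_x(y)=\Big(\Big\lfloor\frac r\delta\cdot\frac{f_{x,w}(y)}{\mu_x(y)}\Big\rfloor\Big)_{w\text{ heavy}},$$
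and give all other $y$ one additional label. The displayed vectors have nonnegative integer entries with sum at most $r/\delta$. So all labels, over all $x$, lie in a set of size at most
$$\binom{\lfloor r/\delta\rfloor+r}{r}+1\le(5/\delta)^r.$$

To *decode* a label under treatment $x$, draw $y$ from $\mu_x$ conditioned on that label. If the label has zero mass, decode it arbitrarily.

For heavy $w$, the ratio $f_{x,w}/\mu_x$ varies by at most $\delta/r$ within a label. Labelling and then decoding therefore changes $f_{x,w}(y)$ by at most $\mu_x(y)\delta/r$. It thus changes $f_{x,w}$ by at most $\delta/2$ in total variation. Since $P(y|x,z)=\sum_w\Pr(w|x,z)f_{x,w}(y)$, it changes $P$ by at most $\delta/2+\delta$.

The law of $(Z,X,c_X(Y))$ is compatible, because labelling can be absorbed into the outcome mechanism. By Theorem 3.2, it is within δ of an IV model with entropy at most
$$r\log(5/\delta)+2\log(1/\delta)+9\le r\big(17+3\log(1/\varepsilon)\big)\le r\,2^{5/\varepsilon}\le2^{11h/\varepsilon}.$$
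Decode that model's outcome. The result is an IV model with the same confounder, at distance at most $5\delta/2\le\varepsilon$ from $P$.

**Lower bound.** Let ℓ be even. The outcome alphabet $\mathcal Y$ consists of the strings in $\{\pm1\}^\ell$ with sum zero, so $\log|\mathcal Y|\ge\ell/2$. Let the confounder $S$ be uniform on $\mathcal Y$, let $Z$ be uniform on $[\ell]$, and put $X=S_Z$ and $Y=S$.

Consider any IV model within $\delta=1/200$ of this distribution. Given its confounder $U$, draw the outcomes $Y^+$ and $Y^-$ under the two treatments independently of each other and of $(Z,X)$. The observed outcome is $Y=Y^X$.

If $Y^+_Z=-1$ and $Y^-_Z=1$, then $Y_Z\ne X$ whichever treatment is taken. This never happens in the target distribution, so it has probability at most δ. Both strings have sum zero, so exactly half of their disagreements are of this form. Their expected Hamming distance is therefore at most $2\delta\ell$.

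By subadditivity and concavity of entropy, $H(Y^+|Y^-)$ and $H(Y^-|Y^+)$ are each at most $\ell\,h_2(2\delta)$, where $h_2$ is the binary entropy. Also $Y$ is within δ of uniform, so coupling and Fano's inequality give $H(Y)\ge(1-\delta)\log|\mathcal Y|-1$. Finally, $H(Y^+,Y^-)\ge H(Y)-1$ because $X$ is binary. As $Y^+$ and $Y^-$ are independent given $U$,
$$H(U)\ge I(Y^+;Y^-)\ge(1-\delta)\frac\ell2-2-2\ell\,h_2(2\delta)\ge\frac\ell3-2,$$
using $h_2(0.01)<0.081$. Taking $W=Z$ shows that $\mathrm{CCE}\le\log\ell$. This is the example stated after the theorem.

For general $h$ and ε, put $\rho=200\varepsilon$ and $\ell=2^j$, where $j=\lfloor(h-1)/\rho\rfloor$. Add an instrument value $0$ of probability $1-\rho$, under which $X=1$. The new distribution is compatible, and
$$\mathrm{CCE}\le H(Z)\le1+\rho j\le h .$$
A model within ε of it is within $1/200$ conditionally on $Z\ne0$. This conditioning leaves the law of $U$ unchanged. Since $j\ge h/(400\varepsilon)-1$ and $\varepsilon\le2^{-17}$,
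$$H(U)\ge 2^j/3-2\ge2^{j-2}\ge2^{h/(500\varepsilon)}.\qquad∎$$
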